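# The Regret of Deep, Sparse Sampling: Exact Exponents for Planning over Thompson-Sampled Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Deeper Sparser Sampling (DSS) algorithm of Grover, Basu and Dimitrakakis approaches Bayes-optimal behaviour. Suppose it draws $N$ candidate policies from the posterior and replans every $k$ steps, in a discounted MDP with $S\ge2$ states and finitely many reward values. Assume an exact policy generator, a fixed tree size, and $N\lceil S/k\rceil\ge2$. In the worst case over priors, both its cumulative gap to the Bayes-optimal utility and its Bayesian regret grow as
$$T^{\,1-1/(N\lceil S/k\rceil)}$$
over $T$ steps, up to logarithmic factors. Additional candidates therefore worsen the worst-case rate. The upper bound holds for every prior and every rule for choosing among the candidates. No such rule, even with unlimited lookahead, has a worst-case exponent below $1-1/\lceil S/k\rceil$. With about $\ln T$ states, the worst-case average gap of DSS decays only as $\exp(-\Theta(\sqrt{\ln T}))$.

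## 1 INTRODUCTION

A Bayesian reinforcement learning agent keeps a distribution over environments. In principle it can balance exploration against exploitation by planning in the tree of its future beliefs, but this tree is too large to search. DSS (Grover et al., 2020) branches instead on a few policies, each optimal for one posterior sample, and simulates each of them for several steps. It uses no optimism. Exploration comes from the samples and from the lookahead.

Grover et al. bound the gap between DSS and the Bayes-optimal utility under two assumptions on the belief. Their bound improves with the number $N$ of candidates. It also contains a term that does not shrink as data accumulate, so over $T$ steps it only gives a bound linear in $T$. This leaves open whether the gap vanishes during learning, and how fast.

In this paper we remove both assumptions, prove a sublinear bound, and show that its exponent cannot be improved. The exponent is governed by $N\lceil S/k\rceil$, the number of posterior samples drawn while the agent crosses the state space. An agent may need all of these samples to agree before it explores. We construct environments in which DSS does need this, and we prove that no environment is worse.

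Section 2 gives the setting and related work, and Section 3 describes the algorithms covered. Section 4 states the results and outlines the upper bound. Section 5 constructs the hard environments. Complete proofs are in the Appendix.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Markov Decision Process (MDP)

We consider MDPs with $S\ge2$ states, $A\ge2$ actions, a fixed initial state and discount $\gamma\in(0,1)$. Put $h=1/(1-\gamma)$. Rewards lie in a known subset of $[0,1]$ with at most $Z$ elements. We take $Z\ge6$, since the hard environments use six values.

An *edge* $e=(x,a,r,y)$ consists of a state, an action, a reward and a next state. We write $\mu(e)$ for the probability of $(r,y)$ given $(x,a)$ in the MDP $\mu$. For a path $P$ of edges, $\mu(P)$ is the product of these probabilities. The value of a policy is $V^\pi_\mu$, the optimal values are $V^*_\mu$ and $Q^*_\mu$, and $\Delta_\mu(x,a)=V^*_\mu(x)-Q^*_\mu(x,a)\ge0$ is the *action gap*.

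### 2.2 Bayes Adaptive MDP (BAMDP)

The true MDP $\mu$ is drawn from a prior $\beta$, and $\beta_t$ is the posterior at time $t$. The pairs $(s_t,\beta_t)$ are the states of the BAMDP, whose optimal value is the Bayes-optimal utility $v^*_{\beta_t}(s_t)$. Let $W_t=\sum_{j\ge0}\gamma^jr_{t+j+1}$ be the return that the agent collects from time $t$. Define
$$G_T=\sum_{t<T}\mathbb E\big[v^*_{\beta_t}(s_t)-W_t\big],\qquad R_T=\sum_{t<T}\mathbb E\big[V^*_\mu(s_t)-W_t\big].$$

The *Bayes gap* $G_T$ sums along the run the difference studied by Grover et al. It is zero for the Bayes-optimal policy. The *Bayesian regret* $R_T$ is the prior average of the standard discounted regret (Liu and Su, 2020; He et al., 2021). We have $0\le G_T\le R_T$. Telescoping the Bellman equation gives
$$\mathbb E\big[V^*_\mu(s_t)-W_t\big]=\sum_{j\ge0}\gamma^j\,\mathbb E\,\Delta_\mu(s_{t+j},a_{t+j}).\tag{1}$$
The same identity holds for the terms of $G_T$, with the action gaps of the BAMDP.

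### 2.3 Related Work

**Myopic:** Strens (2000) proposed holding a posterior sample for several steps. Regret of order $\sqrt T$ is known when the sample is held for an episode (Osband et al., 2013; Goo and Hong, 2026), or for suitably long periods in continuing problems (Ouyang et al., 2017; Xu et al., 2024). Resampling at every step is known to be harmful. Guez et al. (2014) give a chain on which it takes quadratic time, and Russo et al. (2018) give one on which it takes exponential time. These examples are the closest precedents for ours. They concern the dependence on the length of the chain, and do not identify a rate in $T$. In bandits, under-exploration can cause linear regret (Phan et al., 2019; Banihashem et al., 2023).

**Lookahead:** Wang et al. (2005) used Thompson samples to propose actions in the sparse tree of Kearns et al. (1999). DSS proposes whole policies. Kobiela and Gutmann (2026) select among Thompson samples by lookahead in design problems. Optimistic algorithms attain $\tilde O(\sqrt T)$ discounted regret (Liu and Su, 2020; He et al., 2021), and Kolter and Ng (2009) obtain near-Bayes-optimal behaviour for Dirichlet priors from an exploration bonus.

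**Our contribution:** We give matching bounds in terms of the number of candidates, the replanning period and the number of states. We know of no earlier sublinear bound for an arbitrary choice among sampled policies, or of an earlier determination of this exponent, even for $N=k=1$. The proofs borrow the posterior-matching identity of Osband et al. (2013), the distinction between known and unknown transitions of Kearns and Singh (2002), and the reward shaping of Ng et al. (1999).

## 3 CANDIDATE SCHEMES AND DSS

We assume an exact policy generator, as the analysis of Grover et al. does. This is a measurable map from an MDP $\nu$ to a deterministic stationary policy $\pi_\nu$ that is optimal in every state of $\nu$.

**Definition 1.** An $(N,k)$ *candidate scheme* divides time into *blocks* of $k$ steps. At the start $t$ of each block it does the following.

1. It draws $\nu_1,\dots,\nu_N$ independently from $\beta_t$.
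2. It selects one of $\pi_{\nu_1},\dots,\pi_{\nu_N}$ by any rule that uses the past, the samples and private randomness.
3. It follows the selected policy until the block ends.

DSS is the scheme whose rule is a tree search with parameters $M$, $K$ and $H$. At each node it draws $N$ candidates from the belief of that node and simulates each of them $M$ times for $K$ steps. A simulated step draws the reward and next state jointly from the predictive distribution and updates the belief. The search recurses for $H$ stages, gives leaves the value zero, averages over simulations and maximises over candidates.

The number of nodes at which candidates are drawn is at most
$$B=\sum_{i=0}^{H-1}(NM)^i .$$
Grover et al. analyse $K$-step policies, which corresponds to $k=K$. Their experiments replan at every step, which is $k=1$. Our results cover every $k$.

## 4 THEORETICAL ANALYSIS

For $1\le L\le S$, put
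$$J_L=\lceil L/k\rceil,\qquad n_L=\max\{2,NJ_L\},\qquad \rho(T)=\max_{1\le L\le S}\gamma^L\,T^{1-1/n_L}.$$

**Theorem 1 (Every scheme).** There is an absolute constant $C$ such that, for every prior, every $(N,k)$ candidate scheme and every $T\ge2$,
$$G_T\le R_T\le C\,N\,(SAZh/\gamma)^{7k}\,\ln^2(SAZT)\,\rho(T).$$

The selection rule may even be chosen to maximise the regret. The next theorem shows that DSS attains the worst possible rate.

**Theorem 2 (DSS).** Fix any $N,M,K,H,k\ge1$ and $2\le L\le S$.

(i) For every $T$ there is a prior on two deterministic MDPs under which DSS has
$$G_T\ \ge\ \frac{(1-\gamma)\,\gamma^{KH+L-1}}{32\,(4B)^{1/N}}\;T^{1-1/(NJ_L)} .$$

(ii) There are a uniform prior on two MDPs and a constant $c>0$, both independent of $T$, such that DSS has $R_T\ge c\,T^{1-1/(NJ_L)}$ for all $T$.

A better planner could remove the factor $N$ from the exponent. It could not remove the factor $J_L$.

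**Theorem 3 (Every selection rule).** Fix $N,k\ge1$ and $2\le L\le S$.

(i) For every $T$ there is a prior on two deterministic MDPs under which every $(N,k)$ candidate scheme has
$$G_T\ \ge\ \frac{(1-\gamma)\,\gamma^{L-1}}{128\,N}\;T^{1-1/J_L}.$$

(ii) For every $\zeta>0$ there are $c>0$ and an MDP with one unknown transition probability, uniformly distributed on $[0,1]$, such that every $(N,k)$ candidate scheme has $R_T\ge c\,T^{1-1/J_L-\zeta}$ for all $T$.

When $k<S$, the exponent in (i) with $L=S$ is tight. The rule that always takes the first sample is a scheme with $N=1$, so it attains this exponent by Theorem 1.

**Corollary 1.** Fix $\gamma,A,Z$ and the parameters of DSS, and suppose $N\lceil S/k\rceil\ge2$. Then $\sup_\beta G_T$ and $\sup_\beta R_T$ both equal $\rho(T)$, up to factors polynomial in $S$ and $\ln T$. In particular:

(i) For fixed $S$, both are $\tilde\Theta\big(T^{1-1/(N\lceil S/k\rceil)}\big)$.

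(ii) For $S=\lceil\ln T\rceil$ and $T\to\infty$, both are
$$T\exp\Big(-(2+o(1))\sqrt{\tfrac kN\,\ln\tfrac1\gamma\,\ln T}\Big).$$

Thus DSS has worst-case regret $\tilde O(\sqrt T)$ if and only if $N\lceil S/k\rceil\le2$. By (ii), no fixed setting of its parameters satisfies a bound $G_T\le\mathrm{poly}(S)\,T^{1-c}$ with $c>0$ independent of $S$.

### 4.1 Proof Overview

We outline Theorem 1. Any state that a policy can reach is reached along a path with at most $S$ states. If all samples drawn along that path prescribe its actions, the selection rule cannot avoid those actions. The difficulty is that the posterior changes along the way. We control this change by following only edges that have been observed often.

Fix a block start $t<T$ and condition on the past. Write $s=s_t$, and $\mathbb E_t$ for the conditional expectation. Let $c_t(e)$ and $c_t(x,a)$ count the visits before time $t$, and let $\hat p(e)=c_t(e)/c_t(x,a)$. With $\ell=\ln(2S^2AZT^2)$, define
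$$\mathcal C=\Big\{\nu:\ \big|\sqrt{c_t(e)}-\sqrt{c_t(x,a)\,\nu(e)}\big|\le\sqrt\ell\ \text{ for all }e=(x,a,r,y)\Big\},\qquad \delta_t=1-\beta_t(\mathcal C).$$

Call $e$ *known* if $c_t(e)\ge c_*:=16S^2\ell$. Set $w(e)=4\sqrt{\ell/c_t(e)}$ for known edges and $w(e)=1$ for the others. The remaining uncertainty at $(x,a)$ is measured by
$$\psi(x,a)=\int_{\mathcal C}\ \sum_{e\text{ from }(x,a)}\mu(e)\,w(e)^2\,d\beta_t(\mu)\ \le1 .$$

A *route of length $L$* is a path $P$ of $L-1$ known edges through distinct states $x_1=s,\dots,x_L$, together with a final action $a_L$ at $x_L$. Its *weight* is $\hat p(P)\,\psi(x_L,a_L)$. A policy *agrees* with a route if it takes the route's action at each of these $L$ states. Let $F_L(\pi)$ be the largest weight of a route of length $L$ with which $\pi$ agrees, or zero if there is none.

**Lemma 1 (Value error).** Let $\lambda=SZh$. For every $\nu\in\mathcal C$ and deterministic stationary $\pi$,
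$$\int_{\mathcal C}\big[V^\pi_\nu(s)-V^\pi_\mu(s)\big]\,d\beta_t(\mu)\ \le\ h\sum_{L=1}^S\gamma^{L-1}\min\Big\{1,\lambda^L\sqrt{F_L(\pi)}\Big\}.$$

A *pattern* is a list of $k$ state–action pairs, with repetition allowed. It is *$u$-rare* if the models $\nu\in\mathcal C$ whose policy $\pi_\nu$ agrees with it have $\beta_t$-mass less than $u$. Let $e_i$ be the edge traversed at time $i$. We measure the progress that the agent is about to make by
$$\phi_t=\delta_t+4c_*\,\mathbb E_t\sum_{j=0}^{S-1}\frac1{1+c_t(e_{t+j})}.$$

**Lemma 2 (Unanimous samples force progress).** If $0<u\le1$ and $\pi$ agrees with no $u$-rare pattern, then for every $L\le S$,
$$F_L(\pi)\le(6/u)^{NJ_L}\,\phi_t .$$

*Proof of Theorem 1 (sketch).* A sampled policy lies in $\mathcal C$ and agrees with some $u$-rare pattern with probability at most $(SA)^ku$. Integrating over $u$, the lemmas bound the regret of a block by a multiple of $\sum_L\gamma^L\phi_t^{1/n_L}$. The total progress $\sum_t\mathbb E\phi_t$ is polylogarithmic in $T$, and Jensen's inequality completes the proof. Appendix A gives the details.

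## 5 HARD ENVIRONMENTS

**The chain.** The states are $1,\dots,L$, and the agent starts at $1$. There are two actions, *quit* and *go*. Any further actions copy quit, and any further states are unreachable. Each transition carries a *base reward* $b$, defined through parameters $\varepsilon,g,f\in(0,1/4]$.

| Action | Next state | $b$ |
|---|---|---|
| quit | $1$ | $0$ |
| go at $x<L$ | $x+1$ | $-\varepsilon$ |
| go at $L$, *success* (probability $\theta$) | $L$ | $g$ |
| go at $L$, *failure* (probability $1-\theta$) | $1$ | $-f$ |

We call go at $L$ a *trial*. Only $\theta$ is unknown. The actual reward for a move from $x$ to $y$ is
$$r=\tfrac12+b+\xi(x)-\gamma\,\xi(y),\qquad \xi(x)=\tfrac14\mathbf 1\{x=L\}.$$
It lies in $[0,1]$, takes at most six values, and is a known function of the transition.

The terms in $\xi$ telescope. For a path with $\Lambda$ steps,
$$\sum_{j<\Lambda}\gamma^jr_{j+1}=\frac{1-\gamma^\Lambda}{2(1-\gamma)}+\xi(s_0)+\Big[\sum_{j<\Lambda}\gamma^jb_j-\gamma^\Lambda\xi(s_\Lambda)\Big].\tag{2}$$
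Letting $\Lambda\to\infty$ shows that optimal policies and action gaps are those of the base rewards, both in each MDP and in the BAMDP. All values below refer to base rewards. A truncated search, however, sees a penalty for ending at $L$. This hides the benefit of exploring from DSS.

**Lemma 3 (Optimal actions).** Let $v(x)$ be the optimal value at $x$, either for a known $\theta$ or in the BAMDP at a given belief. If $v(1)>0$, then go is the unique optimal action at every state, and quit has action gap at least $(1-\gamma)v(1)$. For a known $\theta$, put $m(\theta)=\theta g-(1-\theta)f$. Then $v(1)\ge\gamma^{L-1}m(\theta)-L\varepsilon$, and if $m(\theta)<0$, quit is uniquely optimal at every state.

Call a block *idle* if its policy quits at all of $1,\dots,L$.

**Lemma 4 (DSS explores only after a unanimous draw).** Let the prior be supported on $\{0,\theta_1\}$, with go uniquely optimal everywhere under $\theta_1$. Let $g=(1-\gamma)\gamma^{KH}/8$, and suppose that $\theta_1=1$ or $f=1/4$. If no success has occurred and the posterior mass of $\theta_1$ is at most $p$, then the next block of DSS is idle with probability at least $1-Bp^N$.

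**Lemma 5 (Survival).** Fix $T\ge1$ and an integer $j\ge0$, and put $q=\frac14T^{-1/J_L}$. Suppose that every block which starts after at least $j$ trials, with no success, is idle with conditional probability at least $1-q$.

(i) If $j=0$, then with probability at least $3/4$ there is no trial before time $T$.

(ii) Given $\theta$, with probability at least $\frac12(1-\theta)^{j+k}$ there is no success before time $T$.

For part (i) of Theorems 2 and 3, we give the rewarding MDP a prior mass just small enough for Lemma 5(i). We then make $\varepsilon$ so small that the Bayes-optimal policy still explores. For part (ii), a run of failures drives a fixed prior down to that same mass. Appendix B gives the details.

## 6 DISCUSSION AND FUTURE WORK

The guarantee for DSS can be improved to a sublinear one that holds for every prior, and the exponent of that guarantee is final when $N\lceil S/k\rceil\ge2$. Two design choices determine it.

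The first is the number of candidates. In the worst case, a truncated search uses additional candidates to reject exploratory policies. This is consistent with the sampling term of Grover et al., which decreases with $N$, because their bound also has terms that do not vanish.

The second is the replanning period. Holding a policy for several steps was introduced in DSS to save computation, but executing it for several steps also improves the learning rate. With five states and four candidates, the worst-case exponent is $19/20$ for $k=1$ and $3/4$ for $k=5$.

Our bounds are worst-case and do not predict performance on a particular benchmark. The constant in Theorem 1 is exponential in $k$, and we have not optimised it. Theorem 2 uses a fixed tree with zero leaf values. If the tree grows with $T$ or uses informed leaf values, Theorems 1 and 3 still apply, but they leave a gap. The exact exponent of DSS for a fixed Dirichlet prior also remains open.

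## References

- Banihashem, K., Hajiaghayi, M., Shin, S. and Slivkins, A. (2023). Bandit social learning under myopic behavior. *NeurIPS*.
- Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Grover, D., Basu, D. and Dimitrakakis, C. (2020). Bayesian reinforcement learning via deep, sparse sampling. *AISTATS*. arXiv:1902.02661.
- Guez, A., Silver, D. and Dayan, P. (2014). Better optimism by Bayes: Adaptive planning with rich models. arXiv:1402.1958.
- He, J., Zhou, D. and Gu, Q. (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. *NeurIPS*.
- Kearns, M., Mansour, Y. and Ng, A. (1999). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *IJCAI*.
- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- Kobiela, M. and Gutmann, M. (2026). Amortized Thompson sampling and efficient information-directed sampling for simulator-based design. arXiv:2610.32514.
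- Kolter, J. Z. and Ng, A. (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Liu, S. and Su, H. (2020). Regret bounds for discounted MDPs. arXiv:2002.05138.
- Ng, A., Harada, D. and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NIPS*.
- Ouyang, Y., Gagrani, M., Nayyar, A. and Jain, R. (2017). Learning unknown Markov decision processes: A Thompson sampling approach. *NIPS*.
- Phan, M., Abbasi-Yadkori, Y. and Domke, J. (2019). Thompson sampling and approximate inference. *NeurIPS*.
- Russo, D., Van Roy, B., Kazerouni, A., Osband, I. and Wen, Z. (2018). A tutorial on Thompson sampling. *Foundations and Trends in Machine Learning* 11.
- Strens, M. (2000). A Bayesian framework for reinforcement learning. *ICML*.
- Wang, T., Lizotte, D., Bowling, M. and Schuurmans, D. (2005). Bayesian sparse sampling for on-line reward optimization. *ICML*.
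- Xu, W., Dong, S. and Van Roy, B. (2024). Posterior sampling for continuing environments. *RLC*. arXiv:2211.15931.

# Supplementary material

## A Proofs of Section 4

We first record four properties of $\mathcal C$.

The Chernoff bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ show that a binomial variable $X$ with parameters $(m,p)$ has $|\sqrt X-\sqrt{mp}|>\sqrt\ell$ with probability at most $2e^{-\ell}$. Successive outcomes of a state–action pair are i.i.d. given $\mu$. A union bound over edges and over $m\le T$ therefore gives
$$\mathbb E\,\delta_t=\mathbb P(\mu\notin\mathcal C)\le1/T.\tag{3}$$

For a known edge, put $z=\sqrt{\ell/c_t(e)}\le1/(4S)$. Every $\nu\in\mathcal C$ has $\sqrt{\nu(e)/\hat p(e)}\in[1-z,1+z]$. Since $\big(\frac{1-z}{1+z}\big)^2\ge1-4z$, we obtain
$$\nu(e)\ge(1-w(e))\,\mu(e)\qquad\text{for all }\mu,\nu\in\mathcal C\text{ and all edges }e.\tag{4}$$
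For unknown edges this is trivial. Since $(1\pm\frac1{4S})^{2S}\in[\frac12,2]$, every path $P$ of at most $S$ known edges satisfies
$$\tfrac12\,\hat p(P)\le\nu(P)\le2\,\hat p(P)\qquad\text{for all }\nu\in\mathcal C.\tag{5}$$
Finally, checking known and unknown edges separately gives
$$w(e)^2\le\frac{2c_*}{1+c_t(e)}.\tag{6}$$

**Proof of Lemma 1.** Fix $\mu\in\mathcal C$ and run $\pi$ in $\mu$ from $s$. Each time an edge $e$ is traversed, mark that step independently with probability $w(e)$. Let $\tau\ge0$ be the first marked step. By (4), we can couple this run with a run in $\nu$ so that their edges coincide before step $\tau$. Hence
$$V^\pi_\nu(s)-V^\pi_\mu(s)\le h\,\mathbb E\gamma^\tau .$$

Unknown edges are always marked, so the walk before step $\tau$ uses only known edges. Erase its loops as follows. Starting from $x_1=s$, keep the edge that leaves $x_i$ after the last visit to $x_i$, and call its endpoint $x_{i+1}$. This yields a route with which $\pi$ agrees. If its length is $L$, then $\tau\ge L-1$.

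Let $I_L$ be the integral over $\mu\in\mathcal C$, with respect to $\beta_t$, of $\mathbb E[\gamma^\tau;\text{ the route has length }L]$. Then $I_L\le\gamma^{L-1}$. Writing $\bar w_\mu(x,a)=\sum_{e\text{ from }(x,a)}\mu(e)w(e)$ and summing over the routes of length $L$ with which $\pi$ agrees, we also have
$$\begin{aligned}
I_L&\overset{(a)}\le\sum_{\text{routes}}\gamma^{L-1}h^L\int_{\mathcal C}\mu(P)\,\bar w_\mu(x_L,a_L)\,d\beta_t(\mu)\\
&\overset{(b)}\le\sum_{\text{routes}}2\gamma^{L-1}h^L\,\hat p(P)\sqrt{\psi(x_L,a_L)}\\
&\overset{(c)}\le\gamma^{L-1}\lambda^L\sqrt{F_L(\pi)} .
\end{aligned}$$

(a) A walk with a given route consists of the edges of $P$ and one closed walk at each $x_i$. The closed walks at a state have total discounted probability at most $h$. The step taken at the end of the walk is marked with probability $\bar w_\mu(x_L,a_L)$.

(b) follows from (5) and the Cauchy–Schwarz inequality.

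(c) uses $\hat p(P)\le\sqrt{\hat p(P)}$, the bound $(SZ)^{L-1}$ on the number of routes, and $SZ\ge2$.

Summing over $L$ proves the lemma. ∎

**Proof of Lemma 2.** We may assume $F_L(\pi)>0$. Take a route $(P,a_L)$ that attains it. If $\hat p(P)\le\delta_t$, then $F_L(\pi)\le\delta_t\le\phi_t$ and we are done. Assume $\hat p(P)>\delta_t$.

Cut the $L$ state–action pairs of the route into $J_L$ consecutive groups of size $k$, padding the last group by repetition. Let $\mathcal B_i$ be the set of $\nu\in\mathcal C$ for which $\pi_\nu$ agrees with group $i$. Each group is a pattern with which $\pi$ agrees, so $\beta_t(\mathcal B_i)\ge u$.

Suppose that the agent has followed the prefix $P_i$ of $P$ consisting of its first $(i-1)k$ edges. A new block now starts, and the posterior is $\beta_t$ reweighted by the likelihood $\nu(P_i)$. By (5) and $\hat p(P_i)\ge\hat p(P)>\delta_t$, the new mass of $\mathcal B_i$ is
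$$\frac{\int_{\mathcal B_i}\nu(P_i)\,d\beta_t(\nu)}{\int\nu(P_i)\,d\beta_t(\nu)}\ \ge\ \frac{u\,\hat p(P_i)/2}{2\hat p(P_i)+\delta_t}\ \ge\ \frac u6 .$$
With probability at least $(u/6)^N$, all $N$ samples lie in $\mathcal B_i$. In that case the selected policy agrees with group $i$, whatever the rule.

Given the past, the samples are independent of $\mu$. So, given $\mu$, the agent traverses $P$ and then takes $a_L$ with probability at least $(u/6)^{NJ_L}\mu(P)$. The next edge then has the law prescribed by $\mu$ at $(x_L,a_L)$. Integrating over $\mu\in\mathcal C$ and using (5),
$$\mathbb E_t\big[w(e_{t+L-1})^2\big]\ \ge\ \tfrac12\,(u/6)^{NJ_L}\,\hat p(P)\,\psi(x_L,a_L).$$
Here $w$ is still computed from the counts at time $t$. By (6), the left side is at most $\phi_t/2$. ∎

**Proof of Theorem 1.**

*Reduction to one sample.* Write $\Delta_i=\Delta_\mu(s_i,a_i)$. Splitting (1) at time $T$ gives
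$$R_T\le h\sum_{i<T}\mathbb E\Delta_i+h^2.\tag{7}$$
Let $\pi$ be the policy selected at the block start $t$, and let $\nu\sim\beta_t$ be independent of $\mu$. Then
$$\begin{aligned}
\gamma^{k-1}\,\mathbb E_t\sum_{j<k}\Delta_{t+j}
&\overset{(a)}\le\mathbb E_t\big[V^*_\mu(s)-V^\pi_\mu(s)\big]\\
&\overset{(b)}\le N\,\mathbb E_t\big[V^*_\mu(s)-V^{\pi_\nu}_\mu(s)\big]\\
&\overset{(c)}=N\,\mathbb E_t\big[V^{\pi_\nu}_\nu(s)-V^{\pi_\nu}_\mu(s)\big]=:N D_t .
\end{aligned}\tag{8}$$

(a) applies (1) to the policy $\pi$ and drops the nonnegative terms beyond the block.

(b) bounds the loss of the selected candidate by the sum of the $N$ nonnegative losses.

(c) holds because $\mu$ and $\nu$ have the same conditional law.

*One block.* Put $Y_L=\mathbf 1\{\nu\in\mathcal C\}\min\{1,\lambda^L\sqrt{F_L(\pi_\nu)}\}$. Lemma 1 gives
$$D_t\le2h\delta_t+h\sum_{L=1}^S\gamma^{L-1}\,\mathbb E_tY_L .\tag{9}$$

There are $(SA)^k$ patterns. So the probability that $\nu\in\mathcal C$ and $\pi_\nu$ agrees with some $u$-rare pattern is at most $(SA)^ku$. Lemma 2 and $n_L\ge NJ_L$ now give
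$$\mathbb P_t\Big(Y_L>\lambda^L(6/u)^{n_L/2}\sqrt{\phi_t}\Big)\le(SA)^ku$$
for $0<u\le1$, and the bound is trivial for $u>1$. Choose $u$ so that the threshold equals $y\in(0,1]$. Using $L/n_L\le k$ and $n_L\ge2$,
$$\mathbb P_t(Y_L>y)\le6(SA)^k\lambda^{2L/n_L}\phi_t^{1/n_L}y^{-2/n_L}\le6(SA\lambda^2)^k\phi_t^{1/n_L}\,y^{-1}.$$
Integrating over $y\in[1/T,1]$,
$$\mathbb E_tY_L\le\frac1T+6(SA\lambda^2)^k\,\phi_t^{1/n_L}\ln T.\tag{10}$$

*Total progress.* For $j<S$ we have $1+c_{t+j}(e)\le S(1+c_t(e))$. Each time step lies in at most $S$ of the windows $[t,t+S)$. Summing a harmonic series for each edge gives
$$\sum_{i<T+S}\frac1{1+c_i(e_i)}\le S^2AZ\,\big(1+\ln(T+S)\big).$$
Together with (3), the sum over block starts $t<T$ therefore satisfies
$$\sum_t\mathbb E\phi_t\le\Phi:=1+64\,S^6AZ\,\ell\,\big(1+\ln(T+S)\big).$$
There are at most $T$ such block starts. Jensen's inequality gives
$$\sum_t\mathbb E\phi_t^{1/n_L}\le T^{1-1/n_L}\,\Phi^{1/n_L}\le T^{1-1/n_L}\sqrt\Phi .$$

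Combining this with (3) and (7)–(10),
$$R_T\le h^2+Nh\gamma^{1-k}\Big[2h+h^2+6h\,(SA\lambda^2)^k\sqrt\Phi\,\ln T\cdot\frac{S\rho(T)}\gamma\Big].$$
The theorem follows from $SA\lambda^2=S^3AZ^2h^2$, $\sqrt\Phi=O\big(S^3\sqrt{AZ}\ln(SAZT)\big)$ and $\rho(T)\ge\gamma$. ∎

**Proof of Corollary 1.** Theorem 1 gives the upper bound. Theorem 2(i) gives a lower bound that is a constant multiple of
$$\rho'(T)=\max_{2\le L\le S}\gamma^LT^{1-1/(NJ_L)},$$
with a constant independent of $S$ and $T$.

We check that $\rho\le\gamma^{-k}\rho'$. If $N\ge2$, only the term $L=1$ is missing from $\rho'$, and it is at most $\gamma^{-1}$ times the term $L=2$. If $N=1$, then $S\ge k+1$. The terms of $\rho$ with $L\le k$ are then at most $\gamma\sqrt T$, which is $\gamma^{-k}$ times the term $L=k+1$.

Part (i) follows. For part (ii), the logarithm of the $L$-th term of $\rho(T)/T$, when $NJ_L\ge2$, is
$$-J_L\,k\ln\tfrac1\gamma-\frac{\ln T}{NJ_L}+O(1).$$
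Its maximum is $-2\sqrt{(k/N)\ln(1/\gamma)\ln T}+O(1)$. This is attained at some $L=O(\sqrt{\ln T})$, which is at most $S$ for large $T$. The terms with $NJ_L=1$ are negligible, and the polynomial factors contribute $O(\ln\ln T)$. ∎

## B Proofs of Section 5 and of the Lower Bounds

**Proof of Lemma 3.** Only trials change the belief, so quitting has value $\gamma v(1)$ at every state. Suppose $v(1)>0$. At any state with $v(x)\ge v(1)$, quitting has action gap $v(x)-\gamma v(1)\ge(1-\gamma)v(1)>0$, so go is uniquely optimal. If also $x<L$, then $v(x)=-\varepsilon+\gamma v(x+1)$, which gives $v(x+1)>v(x)$. Induction from $x=1$ proves the first claim.

The policy that goes until one trial and then quits forever has value at least $\gamma^{L-1}m(\theta)-L\varepsilon$. If $m(\theta)<0$, go has negative mean base reward everywhere and quit has zero, so quit is uniquely optimal. ∎

**Proof of Lemma 4.** Every candidate either quits everywhere or goes everywhere. Put $\Lambda=KH$, and call the bracket in (2) the *score* of a root-to-leaf path. Returns and scores differ by a constant common to all paths. A path that only quits ends at state $1\ne L$, so it has score zero.

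We claim that every path which starts with go has negative score. If it contains no success, all its base rewards are nonpositive and the first is negative. If it contains a success, its positive terms sum to at most $gh=\gamma^\Lambda/8$. After the first success the belief is concentrated on $\theta_1$, so go is played for the rest of the path. There are two cases.

- No later trial fails. The path then ends at $L$ and loses $\gamma^\Lambda/4$.
- A later trial fails. Then $\theta_1<1$, so $f=1/4$, and the failure costs at least $\gamma^\Lambda/4$.

The score is negative in both cases.

The estimate of a root candidate is an average over paths that start with that candidate and follow the maximising choices afterwards. So every go candidate at the root has a negative estimated score.

Now consider the root and the non-leaf nodes reached from it by quitting only. There are at most $B$ of them, and all have the belief of the root. Each draws $N$ go candidates with probability at most $p^N$. If none of them does, backward induction shows that a quit candidate at the root has estimated score at least zero. DSS then selects a quit candidate. ∎

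**Proof of Lemma 5.** Write $J=J_L$. A trial made after a visit to state $1$ is the last of at least $L$ consecutive go actions. These meet at least $J$ consecutive blocks, none of which is idle.

(i) If the first trial occurs at time $i$, then the $J$ blocks ending with the one containing $i$ are all non-idle, and each starts before any trial. By successive conditioning, this has probability at most $q^J$. A union bound over $i<T$ gives $Tq^J\le1/4$.

(ii) Let $\tau$ be the first block start that is preceded by at least $j$ trials, possibly $\tau=\infty$. At most $j+k$ trials precede $\tau$. So with probability at least $(1-\theta)^{j+k}$ there is no success before $\tau$.

Condition on such a past with $\tau<T$. The block at $\tau$ is idle except with probability $q$, and an idle block leaves the agent at state $1$. The argument of (i) then applies to the later blocks. Thus a trial occurs in $[\tau,T)$ with probability at most $q+Tq^J\le1/2$. ∎

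In the remaining proofs, $J=J_L$ and $q=\frac14T^{-1/J}$.

**Proof of Theorems 2(i) and 3(i).** Let $\theta=1$ with prior probability $p$, and $\theta=0$ otherwise. Set
$$f=\varepsilon=\frac{p\,\gamma^{L-1}g}{2L},$$
with the following choices.

- For Theorem 2, $g=(1-\gamma)\gamma^{KH}/8$ and $p=(q/B)^{1/N}$.
- For Theorem 3, $g=(1-\gamma)/8$ and $p=q/N$.

By Lemma 3, go is uniquely optimal everywhere when $\theta=1$, and quit is uniquely optimal everywhere when $\theta=0$.

Consider the policy that goes until the first trial, and then keeps going after a success and quits forever after a failure. It shows that the Bayes-optimal value at state $1$ under the prior is at least
$$p\gamma^{L-1}gh-L\varepsilon\ \ge\ \tfrac12\,p\gamma^{L-1}gh .$$
By Lemma 3, every quit before the first trial has BAMDP action gap at least $p\gamma^{L-1}g/2$.

Until a success occurs, a block is non-idle with probability at most $q$. For DSS this is Lemma 4. For an arbitrary scheme it holds because a go candidate is present with probability at most $Np$.

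By Lemma 5(i), for each $t<T$, the probability that no trial has yet occurred and the agent quits at time $t$ is at least $3/4-q\ge1/2$. Keeping only the first term of the BAMDP version of (1), we obtain
$$G_T\ge\tfrac14\,T\,p\,\gamma^{L-1}g .$$
Substituting the two choices of $g$ and $p$ gives the stated bounds. ∎

**Proof of Theorem 2(ii).** Set
$$g=\frac{(1-\gamma)\gamma^{KH}}8,\qquad f=\frac14,\qquad \varepsilon=\frac{\gamma^{L-1}g}{4L},\qquad\theta_1=1-g,$$
and use the uniform prior on $\{0,\theta_1\}$. None of these depends on $T$. Since $m(\theta_1)=(1-g)g-g/4\ge g/2$, Lemma 3 shows that under $\theta_1$ every quit has action gap at least $\kappa=(1-\gamma)\gamma^{L-1}g/4$.

Put $p=(q/B)^{1/N}$, and let $j$ be the least integer with $g^j\le p$, so that $g^j>gp$. After $i\ge j$ failures and no success, the posterior mass of $\theta_1$ is $g^i/(1+g^i)\le p$. By Lemmas 4 and 5(ii), under $\theta_1$ there is no success before $T$ with probability at least $g^{k+1}p/2$.

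Until a success occurs, $\theta=0$ has posterior mass at least $1/2$, so each block is idle with probability at least $2^{-N}$. Under $\theta_1$, the agent therefore quits at any given time $t<T$ with probability at least $2^{-N-1}g^{k+1}p$. By (1),
$$R_T\ \ge\ 2^{-N-2}\kappa\,g^{k+1}\,p\,T\ =\ 2^{-N-2}\kappa\,g^{k+1}(4B)^{-1/N}\,T^{1-1/(NJ)} .\qquad∎$$

**Proof of Theorem 3(ii).** Choose $\sigma\in(0,1/8]$ so small that $\alpha=-\log_2(\frac12-2\sigma)\le1+\zeta$. Set $g=f=1/4$ and $\varepsilon=\gamma^{L-1}\sigma/(4L)$, and let $\theta$ be uniform on $[0,1]$. Then $m(\theta)=(2\theta-1)/4$. By Lemma 3, every model with $\theta<1/2$ quits everywhere. If $\theta\ge\frac12+\sigma$, every quit has action gap at least $\kappa=(1-\gamma)\gamma^{L-1}\sigma/4$.

After $i$ failures and no success, the posterior probability of $\theta\ge1/2$ is $2^{-i-1}$. The hypothesis of Lemma 5 therefore holds for every scheme with $j=\lceil\log_2(N/q)\rceil$. Moreover, every block before the first success is idle with probability at least $2^{-N}$.

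Restrict to $\theta\in[\frac12+\sigma,\frac12+2\sigma]$, which has prior mass $\sigma$ and on which $1-\theta\ge2^{-\alpha}$. Lemma 5(ii), identity (1) and $2^j\le8NT^{1/J}$ give
$$R_T\ \ge\ \sigma\kappa\,2^{-N-1}\,2^{-\alpha(j+k)}\,T\ \ge\ \sigma\kappa\,2^{-N-1-\alpha k}(8N)^{-\alpha}\,T^{1-\alpha/J}.$$
Since $\alpha/J\le1/J+\zeta$, this proves the claim. ∎
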